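\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathbf{1}}

\title{The Exact Efficiency Bound for Distribution-Free Inference\\ with a Working Density Ratio Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The density ratio model (DRM) pools samples from related populations, and quantile inference based on it can be as efficient as parametric inference. This gain rests on the model being correct. We determine how much of it survives when nothing is assumed. Given $m$ samples, we ask for confidence limits for the $m$ population quantiles such that, for arbitrary distributions and at every sample size, all but $r$ of the limits individually have the nominal coverage. We find the best asymptotic accuracy that such limits can have when the DRM happens to hold, including the constant. The bound is an explicit function of $r/\sqrt m$ that runs from the nonparametric bound to the parametric one. There is no gain when $r=o(\sqrt m)$. Parametric efficiency is attainable if and only if $r/(R\sqrt m)\to\infty$, where $R$ is the ratio of the nonparametric to the parametric variance. The result covers many samples of equal size with no large sample. With a large base sample, it also covers quantiles beyond the range of each small sample.
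\end{abstract}

\section{Introduction}

Surveys and monitoring programs often produce many samples of modest size, one for each year, region or mill. A common task is to report a lower confidence limit for a low quantile of every population. An order statistic gives a limit that is valid for any distribution \citep{wilks}, but it is imprecise in the tail. A parametric model gives a sharper limit, whose coverage can be poor if the model is slightly wrong.

The density ratio model (DRM) of \citet{anderson} is a popular compromise. It connects the distributions $G_1,\dots,G_m$ to an unspecified base distribution $G_0$ through a given basis function $q:\mathbb R\to\mathbb R^d$:
\begin{equation}\label{drm}
G_k=F_{\beta_k},\qquad dF_\beta(x)=\exp\{\beta^\top q(x)-A(\beta)\}\,dG_0(x),
\end{equation}
where $A(\beta)$ is the normalizing constant. Quantile estimators under the DRM improve on empirical quantiles \citep{chenliu}. \citet{zc23} showed that they reach parametric efficiency when the sample from $G_0$ is much larger than the others. They also asked what happens when the number of comparable samples grows. These results assume \eqref{drm}, and misspecification causes bias \citep{fokianos}. Learning $q$ from the data \citep{fithian,zc22} weakens the assumption but does not remove it.

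How much of the gain can be kept if the model is used but not trusted? If every limit must be valid for all distributions, the answer is none, because the sign test is uniformly most powerful \citep[Example 3.8.1]{lr}. With many populations there is another option. We can require each limit to have its nominal coverage, whatever the distributions are, with at most $r$ exceptions among the $m$ populations.

This article finds the exact trade-off between $r$ and efficiency. Let $\sigma^2$ be the parametric asymptotic variance for the distribution function at its $p$th quantile, and let $\sigma^2+\tau^2=p(1-p)$ be the nonparametric variance. For samples of size $n$, the best margin of error on the probability scale is asymptotically $u/\sqrt n$, where
\begin{equation}\label{bound}
u=\max\Big\{\sigma s+\tau b:\ s^2+b^2+\frac{r^2}{m}\big(e^{b^2}-1-b^2\big)\le z^2\Big\}
\end{equation}
and $z$ is a sum of two normal quantiles. For $r=0$ this is the nonparametric margin $z\sqrt{p(1-p)}$. As $r/\sqrt m$ grows it decreases to the parametric margin $z\sigma$. For a fixed quantile level, therefore, the whole parametric gain is available at the price of a fraction of exceptions only slightly larger than $m^{-1/2}$.

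The closest earlier results concern coverage averaged over populations or design points. \citet{akp} construct short intervals with average coverage for many normal means, and \citet{clm} construct adaptive bands with average coverage. \citet{leebarber} determine, up to constants, the shortest distribution-free intervals for the mean of a randomly chosen group. In our notation their rate is $m^{-1/4}n^{-1/2}$, where the factor $m^{-1/4}$ goes back to \citet{li}. Average coverage allows a fixed fraction of the populations to be undercovered. \citet{hall} ask for pointwise coverage outside a fixed fraction of the design points, under smoothness assumptions. When no exceptions are allowed, \citet{yu} obtain the limited gain available to two-sided intervals, and \citet{ak} give efficiency bounds under a known bound on the misspecification. To our knowledge, the exact bound \eqref{bound}, the sharp threshold for parametric efficiency, and a procedure that attains them are new.

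Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:bench} recalls the two classical benchmarks. Section~\ref{sec:main} states the bound and constructs limits that attain it. Section~\ref{sec:regimes} describes how the efficiency changes with $r$, and Section~\ref{sec:disc} concludes. The proofs are in the Appendix.

\section{The research problem}\label{sec:problem}

We observe independent samples
\[
x_{k1},\dots,x_{kn}\overset{\rm i.i.d.}{\sim}G_k,\qquad k=1,\dots,m,
\]
and an independent base sample of size $n_0\ge0$ from $G_0$. The targets are the quantiles $\xi_k=\inf\{t:G_k(t)\ge p\}$. A procedure uses all the data, and possibly randomization, to produce lower confidence limits $L_1,\dots,L_m$. Fix $\alpha\in(0,1/2)$.

\begin{definition}
A procedure is $r$-valid if, for all distributions $G_0,\dots,G_m$ on the real line,
\[
\#\{k: P(L_k>\xi_k)>\alpha\}\le r .
\]
\end{definition}

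This is a finite-sample requirement. It involves no model, no smoothness, no moments and no exchangeability of the populations. The exceptional populations may depend on the distributions, but not on the data.

We judge accuracy when the DRM holds with $\beta_1,\dots,\beta_m$ in a set $B$. As is customary for tolerance limits \citep{faulk}, we ask how close $G_k(L_k)$ is to $p$ with a given probability $\pi\in[1/2,1)$. Limits are taken as $n\to\infty$, and $m$, $r$, $p$ and $n_0$ may depend on $n$.

\begin{definition}
A sequence of procedures attains the margin $U_n:B\to(0,\infty)$ if, for every $\delta>0$,
\[
\liminf_{n\to\infty}\ \inf_{\beta_1,\dots,\beta_m\in B}\ \min_{1\le k\le m}
P\big\{G_k(L_k)\ge p-(1+\delta)U_n(\beta_k)/\sqrt n\big\}\ge\pi
\]
under \eqref{drm}.
\end{definition}

For fixed $p$ and a density $g_k$ that is continuous and positive at $\xi_k$, this corresponds to a distance $U_n(\beta_k)/\{\sqrt n\,g_k(\xi_k)\}$ between $L_k$ and $\xi_k$. Our problem is to find the smallest margin that $r$-valid procedures can attain. We write
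\[
z_a=\Phi^{-1}(a),\qquad z=z_{1-\alpha}+z_\pi,\qquad \kappa=r/\sqrt m .
\]

\section{Efficiency of the nonparametric and parametric limits}\label{sec:bench}

The nonparametric limit is the $i$th order statistic of the $k$th sample, where $i$ is the largest integer with $P\{\mathrm{Bin}(n,p)<i\}\le\alpha$. It is $0$-valid. It equals $-\infty$ when $i=0$, that is, when $(1-p)^n>\alpha$. For continuous $G_k$, the variable $G_k(L_k)$ is a uniform order statistic. Hence this limit attains the margin $z\sqrt{p(1-p)}$ when $np(1-p)\to\infty$.

If $G_0$ is known, \eqref{drm} is an exponential family. Let $\mu(\beta)$ and $\Sigma(\beta)$ be the mean and variance of $q(X)$ under $F_\beta$. The gradient of $F_\beta(t)$ with respect to $\mu$ is
\begin{equation}\label{gamma}
\gamma(t,\beta)=\Sigma^{-1}(\beta)\,\Cov_\beta[q(X),\ind(X\le t)].
\end{equation}
Let $\gamma(\beta)$ be its value at the $p$th quantile of $F_\beta$, and put
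\begin{equation}\label{sigma}
\sigma^2(\beta)=\gamma^\top(\beta)\Sigma(\beta)\gamma(\beta),\qquad
\tau^2(\beta)=p(1-p)-\sigma^2(\beta).
\end{equation}
Then $\sigma^2$ is the asymptotic variance of the parametric maximum likelihood estimator of the distribution function at the quantile \citep[Section 3]{zc23}. The parametric margin is $z\sigma(\beta)$, and the parametric efficiency gain is
\[
R(\beta)=p(1-p)/\sigma^2(\beta).
\]

\section{Efficiency with a working DRM}\label{sec:main}

\subsection{The efficiency bound}

We use the following conditions. The first two describe the family at which accuracy is evaluated. They do not restrict the distributions for which coverage is required.

\begin{enumerate}[(i)]
\item $G_0$ is continuous and $\Sigma(0)$ is positive definite. The set $B$ is compact and contains $0$, and $A$ is finite on a neighbourhood of $\{2\beta-\beta':\beta,\beta'\in B\}$.
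\item For some $c>0$, all $n$ and all $\beta,\beta'\in B$, we have $\sigma(\beta)\ge cp$, $\tau^2(\beta)\ge cp$ and $\sigma(\beta)\ge c\,\sigma(\beta')$.
\item $m\to\infty$ and $r/m\to0$. For some $\eta>0$, $m\le n^{1/\eta}$ and $np(1+\kappa)\ge n^\eta$.
\item $r+\sqrt m\ge mn^{\eta-1}$, and either (A) $n_0\ge nm^{1/2+\eta}/p$, or (B) $p$ is fixed.
\end{enumerate}

For fixed $p$, Condition (ii) says only that $\sigma$ and $\tau$ stay away from zero. If also $m\to\infty$ and $m\le n^{2-c}$ for some $c>0$, then Conditions (iii) and (iv) hold for every $r=o(m)$. Case (A) is the design of \citet{zc23} with many small samples. Case (B) needs no base sample, and is the design they left open.

Let $J(b)=e^{b^2}-1-b^2$ and $H(b)=J'(b)/2=b(e^{b^2}-1)$. Define
\[
u(\sigma,\tau,\kappa)=\max\{\sigma s+\tau b:\ s^2+b^2+\kappa^2J(b)\le z^2\},
\qquad u_n(\beta)=u\{\sigma(\beta),\tau(\beta),\kappa\}.
\]
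The following lemma collects what we need about this maximum.

\begin{lemma}\label{lem:u}
For $\sigma,\tau>0$ the maximizer $(s,b)$ is unique, is positive, and satisfies the constraint with equality. There is $\nu>0$ such that
\begin{equation}\label{kkt}
\sigma=\nu s,\qquad \tau=\nu\{b+\kappa^2H(b)\},\qquad
u=\nu\big[z^2+\kappa^2\{bH(b)-J(b)\}\big].
\end{equation}
With constants depending only on $z$, we have $\nu\asymp u\asymp\sigma+\tau(1+\kappa)^{-1/2}$ and
\[
c\min\big\{\tau/u,\ (\tau/(u\kappa^2))^{1/3}\big\}\le b\le C(1+\kappa)^{-1/2}.
\]
\end{lemma}

The main results show that $u_n$ is the exact efficiency bound.

\begin{theorem}\label{thm:lower}
Under Conditions (i) to (iii), if a sequence of $r$-valid procedures attains the margin $U_n$, then
\[
\liminf_{n\to\infty}U_n(\beta)/u_n(\beta)\ge1
\]
at every interior point $\beta$ of $B$. This holds for every $n_0$, and even if $G_0$ is known.
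\end{theorem}

\begin{theorem}\label{thm:upper}
Under Conditions (i) to (iv), the procedure of Section~\ref{sec:proc} is $r$-valid for every $n$ and attains the margin $u_n$. It does not use knowledge of $G_0$ or $B$.
\end{theorem}

The three terms of the constraint in \eqref{bound} are the costs, in squared signal-to-noise ratio, of three changes to the populations. The term $s^2$ is the cost of moving the target population within the model. The term $b^2$ is the cost of moving it out of the model. The last term is the cost of moving $r$ other populations out of the model as well, so that the target cannot be dismissed as an exception. This use of sparse random alternatives follows the minimax testing literature; see \citet{baraud}.

\subsection{Confidence limits that attain the bound}\label{sec:proc}

We first explain the idea. Let $\delta_j$ be the standardized bias of the working model for population $j$, and let $f(x)=e^x-1-x$. This function is nonnegative and convex. If $\delta_k$ is not among the $r$ largest biases, then $f(b\max\{\delta_k,0\})\le r^{-1}\sum_{j\ne k}f(b\delta_j)$. The tangent to $\delta\mapsto f(b\delta)$ at $\delta=b$ gives
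\[
\delta_k\le b+\frac{1}{H(b)}\Big\{\frac1r\sum_{j\ne k}f(b\delta_j)-J(b)\Big\}.
\]
The right side can be estimated from the other samples, almost without bias and with no model. We combine this estimate linearly with the one from sample $k$. The weights come from the least favourable alternative, as in the theory of affine procedures \citep{donoho}. The rest of the construction makes this work for unknown and arbitrary distributions.

Put $\epsilon=1/\log\log m$, $\ell=\log^3n$, $I=\lceil\epsilon^{-2}\rceil$ and $K=\lceil\epsilon^{-5}\rceil$. Let $\bar q=q\,\ind(\|q\|\le\log^2n)$. If $\kappa<\epsilon$, or if $m$ or $n$ is too small for the steps below to be defined, we report the nonparametric limits.

Otherwise we set aside from each sample $I$ training blocks and one screening block, each of size $n'=\lceil\epsilon^3n\rceil$. In case (A) we also cut the base sample into $I$ equal blocks. What remains of each sample is its main block, of size $\{1-o(1)\}n$. In the construction and its analysis we write $n$ for this size, which changes margins only by a factor $1+o(1)$.

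\medskip\noindent\textbf{Step 1: fitting.}
We compute $I$ independent fits, one from each set of training blocks. A fit uses $M$ reference samples of size $N$. These are one base block in case (A), and the $m$ training blocks in case (B).

For a vector $\mu$, tilt the empirical distribution of each reference sample exponentially in $q$ so that $q$ has mean $\mu$. Leave it unchanged if this is impossible. Such tilting is the limit of a DRM fit with very unequal sample sizes \citep{owen}. Let $\hat\Psi(t,\mu)$ be the average of the $M$ resulting distribution functions.

Let $\hat\mu_j$ be the mean of $q$ in the training block of population $j$, and let $t_j$ be the $p$th quantile of $\hat\Psi(\cdot,\hat\mu_j)$. Compute $\hat\gamma_j$, $\hat\sigma_j$ and $\hat\tau_j$ from \eqref{gamma} and \eqref{sigma} at $t=t_j$, with $F_\beta$ replaced by the first reference sample tilted to $\hat\mu_j$. Put
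\begin{gather*}
a_j(x)=\hat\gamma_j^\top\{\bar q(x)-\hat\mu_j\},\qquad \psi_j(x)=\ind(x\le t_j)-p-a_j(x),\\
\kappa_0=\min\Big\{\kappa,\ \frac{p}{\epsilon\min_j\hat\sigma_j^2}\Big\},\qquad h=\epsilon^2\sqrt{p/(n\kappa_0)} .
\end{gather*}
For integers $|l|\le K$, let $t_{jl}$ be the $(p+lh)$th quantile of $\hat\Psi(\cdot,\hat\mu_j)$. Put
\[
\chi_{jl}(x)=\ind(x\le t_{jl})-\ind(x\le t_j)-lh .
\]
Let $s_j,b_j,\nu_j,\hat u_j$ be the quantities of Lemma~\ref{lem:u} at $(\hat\sigma_j,\hat\tau_j,\kappa_0)$, and put
\[
\phi_j=a_j+(\nu_jb_j/\hat\tau_j)\psi_j .
\]

A fit is \emph{admissible} if these quantities are defined and, for all $j$ and $k$,
\[
0<\hat\sigma_j\le p\ell,\qquad \epsilon\hat\sigma_j\le\hat\sigma_k,\qquad \hat\tau_j^2\ge\epsilon p,\qquad \|a_j\|_\infty\le\hat\sigma_j\ell .
\]
Another fit, marked by primes, \emph{matches} it if $|\hat\sigma_j'/\hat\sigma_j-1|$, $|\hat\tau_j'/\hat\tau_j-1|$ and $\|a_j'-a_j\|_\infty/p$ are at most $1/\log n$ for all $j$. Unmarked symbols refer to the first fit, and a superscript $(i)$ to the $i$th fit.

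\medskip\noindent\textbf{Step 2: screening.}
Let $\E_j$ denote expectation under $G_j$ with the training data held fixed, and let $\Delta_j=\E_j\psi_j$. Consider the inequalities
\begin{align}
|\Delta_j|&\le(\log m)^{2/3}\sqrt{p\kappa_0/n}, \tag{S1}\\
\E_j[\psi_j^2-\psi_j]-\hat\tau_j^2&\le\epsilon\hat\tau_j^2, \tag{S2}\\
\E_j\phi_j^2-\nu_j^2(s_j^2+b_j^2)&\le\epsilon\nu_j^2, \tag{S3}\\
\textstyle\sum_j\Delta_j^2&\le rh^2\log m, \tag{S4}\\
\textstyle\sum_j(\E_jg_j)^2&\le rh^2/\sqrt{\log m}. \tag{S5}
\end{align}
The first three are required for all $j$. The last is required for each family $g_j=\chi_{jl}$ with $|l|\le K$, and for each family $g_j=\psi_j^{(i)}-\psi_j$ with $2\le i\le I$.

We estimate the left sides from the screening blocks. In (S1)--(S3) we replace expectations by averages. In (S4) and (S5) we replace each $(\E_jg)^2$ by the average of $g(x)g(x')$ over pairs of distinct observations, much as in \citet{leebarber}. The screen \emph{passes} if the first fit is admissible, the other fits match it, and every estimate is at most half of its right side.

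The repeated fits serve only to make the exceptional set nonrandom. The device resembles the subsample-and-aggregate method of \citet{nissim}.

\medskip\noindent\textbf{Step 3: the limits.}
Take a nominal level $\alpha'\in[0,\alpha]$. If the screen fails, we report the nonparametric limits at level $\alpha'$ from the main blocks. If it passes, we compute from the main blocks
\[
Y_{ji}=\frac{\psi_j(x_{ji})}{\hat\tau_j\sqrt n},\qquad
T_j(b)=\prod_{i=1}^n(1+bY_{ji})-1-b\sum_{i=1}^nY_{ji}.
\]
With $r'=(1-2\epsilon)r$, let
\begin{equation}\label{V}
V_k=p+\frac1n\sum_{i=1}^n\phi_k(x_{ki})
+\frac{\nu_k}{\sqrt n}\Big[zz_{1-\alpha'}+\kappa_0^2\Big\{\frac1{r'}\sum_{j\ne k}T_j(b_k)+b_kH(b_k)-J(b_k)\Big\}\Big].
\end{equation}
This is an upper confidence limit for $G_k(t_k)$. We report $L_k=t_{kl}$ for the largest $l\in[-K,K]$ with $V_k+(l+1)h<p$. If there is no such $l$, we report $L_k=-\infty$.

\medskip\noindent\textbf{Step 4: calibration.}
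We take $\alpha'$ to be the largest number in $\{0,\alpha/n,2\alpha/n,\dots,\alpha\}$ for which Steps 1--3 give an $r$-valid procedure. Such a number exists, because $\alpha'=0$ gives $L_k=-\infty$. It depends on neither the data nor the distributions. Finite-sample validity thus holds by construction. The substance of Theorem~\ref{thm:upper} is that this worst-case level tends to $\alpha$, and that the resulting margin is $u_n$.

\section{Efficiency as a function of the number of exceptions}\label{sec:regimes}

The best efficiency gain over the nonparametric limit is
\[
\Gamma(\beta)=z^2p(1-p)/u_n^2(\beta),
\]
which lies between $1$ and $R(\beta)$. It has three regimes.

\begin{cor}\label{cor}
Under Conditions (i) to (iv), the following hold at every interior point $\beta$ of $B$.
\begin{enumerate}[(a)]
\item There is no gain, $\Gamma\to1$, if and only if $r/\sqrt m\to0$.
\item If $r/\sqrt m\to\infty$ and $r/(R\sqrt m)\to0$, then $\Gamma\sim zr/\sqrt{2m}$.
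\item Parametric efficiency is attained, $\Gamma/R\to1$, if and only if $r/(R\sqrt m)\to\infty$.
\end{enumerate}
\end{cor}

Since $r=o(m)$, parametric efficiency requires $m/R^2\to\infty$. A larger base sample cannot lower this requirement, because Theorem~\ref{thm:lower} holds when $G_0$ is known. Without the model assumption, the number of populations determines the gain.

For example, take normal populations and $q(x)=(x,x^2)^\top$. Then $\sigma^2=\varphi^2(z_p)(1+z_p^2/2)$, where $\varphi$ is the standard normal density. Condition (ii) holds whenever $p$ stays away from one. At $p=0.01$ we have $R\approx3.8$. With $\alpha=0.05$ and $\pi=1/2$, the gain $\Gamma$ is about $1.4$, $2.2$ and $2.9$ when $r/\sqrt m$ is $1$, $5$ and $20$.

The conditions also allow $np\to0$. In the normal example, take $p=n^{-2}$, $m=n^5$, $r=\lfloor n^{19/4}\rfloor$ and a base sample as in case (A). Every nonparametric limit is then $-\infty$. Yet $R\asymp n^2/\log^2n$, so part (c) applies. There are limits with parametric accuracy whose individual coverage is guaranteed, with no assumptions, for all but a fraction $n^{-1/4}$ of the populations.

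\section{Conclusions and discussion}\label{sec:disc}

We have determined how much efficiency the DRM can deliver when its correctness is not assumed. The answer is \eqref{bound}. For a fixed quantile level, the passage from nonparametric to parametric efficiency takes place when the number of exceptions is of order $\sqrt m$. The proof of validity uses only that the fits are independent and identically distributed, together with the checks in Step 2. It therefore applies equally to fits from another working model or from a data-adaptive basis.

The result has limitations. The bound concerns one-sided limits that serve all populations, and the optimal procedure is tuned to one value of $\pi$. The exceptional populations are not identified. Our tuning sequences are chosen to simplify the proofs and converge very slowly, and we have not computed the level in Step 4. A practical version of \eqref{V} and the exact bound for two-sided intervals remain to be developed.

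\appendix
\section{Appendix}

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large. We write $x\lesssim y$ if $x\le C\epsilon^{-C}y$, and $x\approx y$ if $x\lesssim y\lesssim x$. Every power of $1/\epsilon$ is $o\{(\log m)^c\}$. Condition (iii) gives $n^{-c}\le m^{-c\eta}$ and $p\ge n^{-C}$.

\subsection{Proof of Lemma~\ref{lem:u} and two auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:u}]
The feasible set is compact and strictly convex, with a smooth boundary. The first two identities in \eqref{kkt} are the Lagrange conditions, and they imply $s,b>0$. The third follows by substituting them and the constraint into $u=\sigma s+\tau b$.

On $[0,z]$ we have $J(b)\asymp b^4$, $H(b)\asymp b^3$ and $bH(b)\ge J(b)$. Hence $\nu\asymp u$. The largest feasible $s$ is $z$, and the largest feasible $b$ is of order $(1+\kappa)^{-1/2}$. This gives the order of $u$ and the upper bound on $b$. The lower bound follows from $\tau\le Cu(b+\kappa^2b^3)$.
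\end{proof}

The next lemma controls the product statistic, which appears in the proofs of both theorems.

\begin{lemma}\label{lem:prod}
Let $Z_1,\dots,Z_n$ be i.i.d.\ and centred, with $|Z_i|\le\zeta\le1$ and $n\E Z_i^2=y\le C$. Then $T(Z)=\prod_i(1+Z_i)-1-\sum_iZ_i$ satisfies
\[
\E T=0,\qquad \E T^2\le e^y-1-y,\qquad \E T^4\le C(y^2+\zeta^2y)^2 .
\]
\end{lemma}

\begin{proof}
The products of the $Z_i$ over distinct subsets are orthogonal. This gives $\E T=0$ and $\E T^2=\sum_{i\ge2}\binom ni(y/n)^i$.

For an adapted sequence $W_i$, Rosenthal's martingale inequality \citep[Theorem 2.12]{hh} gives
\[
\E\Big(\sum_iZ_iW_{i-1}\Big)^4\le C\,\E\Big(\frac yn\sum_iW_{i-1}^2\Big)^2+C\sum_i\E Z_i^4\,\E W_{i-1}^4
\le C(y^2+\zeta^2y)\max_i\E W_i^4 .
\]
Let $P_i=\prod_{l\le i}(1+Z_l)$, so that $\E P_i^4\le(1+11y/n)^n\le C$. Apply the inequality first to $P_i-1=\sum_{l\le i}Z_lP_{l-1}$, and then to $T=\sum_iZ_i(P_{i-1}-1)$.
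\end{proof}

A term is called \emph{negligible} if it is smaller than every power of $1/n$.

\begin{lemma}\label{lem:model}
Under Conditions (i) to (iii), the following hold uniformly in $\beta\in B$, in $\|\beta'-\beta\|\le n^{-1/4}$ and in Borel sets $E$.
\begin{enumerate}[(a)]
\item Up to negligible terms, $F_{\beta'}(E)\asymp F_\beta(E)$, and the derivatives of $F_{\beta'}(E)$ of order $i=1,2$ in $\beta'$ or in $\mu(\beta')$ are at most $C(\log n)^{2i}F_{\beta'}(E)$ in norm.
\item $\|\gamma(\beta)\|\asymp\sigma(\beta)\le Cp\log^2n$. If one of $F_\beta(t)$ and $F_{\beta'}(t)$ is $p\{1+O(n^{-c})\}$, then so is the other, and $\gamma(t,\beta')=\gamma(\beta)+O(pn^{-c})$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Condition (i), $q(X)$ has uniformly exponential tails on a neighbourhood of $B$. The set $\{\|q\|>\log^2n\}$ therefore makes a negligible contribution to every moment. Outside this set, $dF_{\beta'}/dF_\beta=1+o(1)$. A derivative of order $i$ of the density is the density times a polynomial of degree $i$ in $q$ with bounded coefficients. The map $\beta\mapsto\mu(\beta)$ and its inverse have bounded derivatives. This proves (a).

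The eigenvalues of $\Sigma$ stay away from $0$ and $\infty$, so $\|\gamma\|\asymp\sigma$. The rest of (b) follows by applying (a) to half-lines, and to the interval between $t$ and the $p$th quantile of $F_\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We show that a procedure with a smaller margin undercovers more than $r$ populations for some fixed distributions.

\begin{proof}
If $r=0$ we may replace it by $1$, which changes $u_n$ by a factor $1+o(1)$. Write $u,\sigma,\tau,\gamma$ for the values at $\beta$. Suppose that $U_n(\beta)\le\theta^3u$ along a subsequence, for some $\theta\in(0,1)$.

Lemmas~\ref{lem:u} and \ref{lem:model} and Condition (iii) give $u/\sqrt n\le pn^{-c}$. Choose $t$ with $F_\beta(t)=p-\theta^2u/\sqrt n$. Since $U_n$ is attained,
\begin{equation}\label{power}
P(L_k>t)\ge\pi-o(1),
\end{equation}
uniformly over $k$ and over all parameters in $B^m$ with $\beta_k=\beta$.

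Let $(s,b)$ be $\theta$ times the maximizer that defines $u$, and let $\lambda=r/(\theta m)\to0$. Since $J(\theta x)\le\theta^4J(x)$,
\begin{equation}\label{budget}
\sigma s+\tau b=\theta u,\qquad s^2+b^2+m\lambda^2J(b)\le\theta^2z^2 .
\end{equation}

\emph{The alternatives.}
Let $\beta'=\beta+s\gamma/(\sigma\sqrt n)$, which lies in $B$, and let $F=F_{\beta'}$. By Lemma~\ref{lem:model},
\[
F(t)=F_\beta(t)+\{\sigma s+o(p)\}/\sqrt n .
\]
Let $\psi$ be the residual from the least squares regression of $\ind(x\le t)$ on $(1,\bar q)$ under $F$. The same lemma gives $\E_F\psi^2=\tau^2\{1+o(1)\}$ and $|\psi|\le C\ell^2$. Put $Y=\psi/(n\E_F\psi^2)^{1/2}$. By Lemma~\ref{lem:u},
\[
\zeta=b\|Y\|_\infty\le C\ell^2\{np(1+\kappa)\}^{-1/2}\to0 .
\]
With $b'=\lambda b/(1-\lambda)$, we can therefore define distributions by
\[
dF^+=(1+bY)\,dF,\qquad dF^-=(1-b'Y)\,dF .
\]
We have $\E_F[\psi\,\ind(X\le t)]=\E_F\psi^2$ and $p\le Cu$. Hence
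\[
F^+(t)=p+\{\theta-\theta^2+o(1)\}u/\sqrt n>p .
\]
If $G_k=F^+$, the event $L_k>t$ thus implies $L_k>\xi_k$.

Let $\omega_1,\dots,\omega_m$ be independent Bernoulli$(\lambda)$ variables. Set $G_j=F^+$ if $\omega_j=1$, and $G_j=F^-$ otherwise. The base distribution is left unchanged. Let $Q_k$ be the law of the data given $\omega_k=1$. Let $P_k$ be their law under the DRM with $\beta_k=\beta$ and $\beta_j=\beta'$ for $j\ne k$.

\emph{The likelihood ratio.}
Under $P_k$, the ratio $dQ_k/dP_k$ is a product of independent factors with mean one. For a sample $j\ne k$ the linear terms cancel, and the factor is
\[
1+\lambda T(bY)+(1-\lambda)T(-b'Y).
\]
By Lemma~\ref{lem:prod}, its variance is at most $\lambda^2J(b)\{1+o(1)\}$. Its fourth central moment is at most $C\lambda^4(b^4+\zeta^2b^2)^2$. Since $m\lambda^2b^4\le2z^2$, the sum of these fourth moments tends to zero.

Each observation of sample $k$ contributes the factor $\rho(1+bY)$, where $\rho=dF/dF_\beta$. Up to an error of order $1/n$ in $L^4$, we have $\rho-1=(\beta'-\beta)^\top\{q-\mu(\beta)\}$. Also, $Y$ is orthogonal to $(1,\bar q)$ under $F$, and $\rho=1+o(1)$ outside a negligible set. The factor therefore has variance $\{s^2+b^2+o(1)\}/n$ and fourth central moment $O(n^{-2}+\zeta^2/n)$.

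By \eqref{budget}, the total variance converges along a further subsequence to some $v^2\le\theta^2z^2$. The total fourth moment tends to zero. Expanding the logarithm and applying Lyapunov's theorem, we find that $\log(dQ_k/dP_k)$ converges to $N(-v^2/2,v^2)$ under $P_k$. Its law does not depend on $k$. The Neyman--Pearson lemma and \eqref{power} now give, uniformly in $k$,
\begin{equation}\label{np}
Q_k(L_k>t)\ge\Phi(z_\pi-\theta z)-o(1),\qquad\text{where }\Phi(z_\pi-\theta z)>\alpha .
\end{equation}

\emph{From an average to a count.}
Let $\alpha_k(\omega)=P(L_k>t\mid\omega)$. Inequality \eqref{np} bounds its mean given $\omega_k=1$. We now show that it concentrates.

The squared maximal correlation between $\omega_j$ and sample $j$ is $\Var\{\E(\omega_j\mid\text{sample }j)\}/\Var(\omega_j)$. This is at most
\[
\frac{\lambda}{(1-\lambda)^2}\Big\{\E_F\frac{(1+bY)^2}{1-b'Y}\Big\}^n\le C\lambda(1+Cb^2/n)^n\le C\lambda .
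\]
For independent pairs, the maximal correlation between the two vectors equals the largest maximal correlation within a pair \citep{wits}. Hence $\Var\{\alpha_k(\omega)\mid\omega_k=1\}\le C\lambda\to0$. Together with \eqref{np}, this gives $P\{\alpha_k(\omega)>\alpha\mid\omega_k=1\}\to1$ uniformly in $k$. Therefore
\[
\E\,\#\{k:\omega_k=1,\ \alpha_k(\omega)>\alpha\}=\{1-o(1)\}\,r/\theta>r .
\]
For some fixed $\omega$, more than $r$ populations are undercovered. This contradicts $r$-validity.
\end{proof}

\subsection{The screen and the statistic under arbitrary distributions}

This subsection uses only Condition (iii) and $\kappa\ge\epsilon$. We condition on the training data and suppose that the first fit is admissible. All statements are uniform over such training data, over $k$, and over all distributions.

Put $\Lambda=r/\kappa_0$ and $\delta_j=\sqrt n\,\Delta_j/\hat\tau_j$. Admissibility gives $\kappa_0\ge\epsilon$, $\hat\tau_j\approx\sqrt p$ and $\hat\sigma_j\lesssim\sqrt{p/\kappa_0}$. Lemma~\ref{lem:u} then yields
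\begin{equation}\label{scale}
\nu_j\approx\sqrt{p/\kappa_0},\qquad b_j\approx\kappa_0^{-1/2},\qquad
\kappa_0^2H(b_j)\lesssim\sqrt{\kappa_0},\qquad nrh^2\approx p\Lambda .
\end{equation}
We also have $np\kappa\gtrsim n^\eta$ and $np^2/\hat\sigma_j^2\ge n/\ell^2$. Consequently,
\begin{equation}\label{large}
np\kappa_0\ge n^c,\qquad \Lambda\ge\sqrt m\ge\kappa_0,\qquad |\psi_j|\le2\ell^2,\qquad
\phi_j^2/\nu_j^2\lesssim\ell^2+\frac{\ell^4}{p\kappa_0}\le n^{1-c}.
\end{equation}
When (S2) holds,
\begin{equation}\label{varpsi}
\Var_j(\psi_j)\le(1+\epsilon)\hat\tau_j^2+|\Delta_j| .
\end{equation}

\begin{lemma}\label{lem:screen}
Suppose that the other fits match the first. If one of (S1)--(S5) fails, the screen passes with probability $o(1)$. If all of them hold with the right sides divided by four, it passes with probability $1-o(1)$.
\end{lemma}

\begin{proof}
For (S2), note that $\psi_j^2-\psi_j=(p+a_j)\{p+a_j+1-2\ind(x\le t_j)\}$ is bounded by $Cp\ell^4$. By Hoeffding's inequality, its average is within $\epsilon\hat\tau_j^2/4$ of its mean, except with probability $\exp(-n^c)$.

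For (S3), Bernstein's inequality and \eqref{large} show that the average of $\phi_j^2$ is within $\epsilon^2(\nu_j^2+\E_j\phi_j^2)$ of its mean, except with probability $\exp(-n^c)$. Since $s_j^2+b_j^2\le z^2$, a union bound over $j$ settles (S2) and (S3). We may now assume \eqref{varpsi}.

For (S1), let $y$ be a quarter of the larger of its two sides. The average of $\psi_j$ is within $y$ of $\Delta_j$, except with probability $2\exp\{-cn'y^2/(p+\ell^2y)\}$. Here
\[
\frac{n'y^2}{p+\ell^2y}\gtrsim\min\big\{(\log m)^{4/3},\ \sqrt{np\kappa_0}/\ell^2\big\},
\]
so a union bound applies again.

In (S4) and (S5), the functions involved satisfy $\Var_j(g_j)\le C(v+|\E_jg_j|)$. For (S4) this holds with $v=p$, by \eqref{varpsi}. For (S5) it holds with $v=p/\log n$, because $g_j$ differs by at most $v$ from a signed indicator of an interval. Let $Q=\sum_j(\E_jg_j)^2$, let $\hat Q$ be its estimate, and let $Q_0$ be the right side of the inequality. The estimate is unbiased, and
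\[
\Var(\hat Q)=\sum_j\Big\{\frac{4(\E_jg_j)^2\Var_j(g_j)}{n'}+\frac{2\Var_j^2(g_j)}{n'(n'-1)}\Big\}
\lesssim\frac{Qv+Q^{3/2}}n+\frac{mv^2+Q}{n^2}.
\]
In both cases, \eqref{scale} and \eqref{large} give $v\sqrt m/(nQ_0)\lesssim(\log m)^{-1/2}$ and $n^2Q_0\ge n^c$. Chebyshev's inequality then gives
\[
P\{|\hat Q-Q|>\max(Q,Q_0)/4\}\lesssim(\log m)^{-1/2}.
\]
The number of such inequalities is $2K+I+1\lesssim1$. This completes the proof.
\end{proof}

\begin{lemma}\label{lem:exp}
Suppose that (S1)--(S4) hold, and write $b=b_k$. Then
\begin{equation}\label{expansion}
\frac{\sqrt n\{V_k-G_k(t_k)\}}{\nu_k}
=zz_{1-\alpha'}+\kappa_0^2\Big\{\frac1{r'}\sum_{j\ne k}\E T_j(b)-J(b)-H(b)(\delta_k-b)\Big\}+W_k+o_p(1).
\end{equation}
Here $\E T_j(b)=\{1+O(\ell/n)\}f(b\delta_j)$. The variables $W_k$ are tight, and all their subsequential limits are centred normal with variance at most $z^2$.
\end{lemma}

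\begin{proof}
We have $G_k(t_k)=p+\E_ka_k+\Delta_k$. By \eqref{kkt},
\[
\sqrt n\{p+\E_k\phi_k-G_k(t_k)\}=-(\hat\tau_k-\nu_kb)\delta_k=-\nu_k\kappa_0^2H(b)\delta_k .
\]
This gives the nonrandom part of \eqref{expansion}.

Put $x_j=b\delta_j$ and $e_j=1+x_j/n$. By (S1), (S4) and \eqref{scale},
\begin{equation}\label{xj}
\max_j|x_j|=o(\log m),\qquad \sum_j\delta_j^2\lesssim\Lambda\log m,\qquad \kappa_0^2/r'\approx1/(b^2\Lambda).
\end{equation}
The mean of $T_j(b)$ is $(1+x_j/n)^n-1-x_j$. This function of $x_j$ and $f$ both vanish with their first derivatives at zero. On the range in \eqref{xj}, the ratio of their second derivatives is $1+O(\ell/n)$. The claim about $\E T_j(b)$ follows.

For the random part, let $Z_{ji}=b(Y_{ji}-\E Y_{ji})/e_j$. Then $1+bY_{ji}=e_j(1+Z_{ji})$, and
\begin{equation}\label{decomp}
T_j(b)-\E T_j(b)=T(Z_j)+\Big\{(e_j^n-1)T(Z_j)+(e_j^n-e_j)\sum_iZ_{ji}\Big\}.
\end{equation}
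By \eqref{large} and \eqref{varpsi}, Lemma~\ref{lem:prod} applies to $Z_j$ with
\[
\zeta\lesssim b\ell^2/\sqrt{np}\le n^{-c},\qquad
y_j\le b^2\{1+o(1)\}\big(1+|\Delta_j|/\hat\tau_j^2\big).
\]
The $y_j$ are bounded, because (S1) gives $b^2|\Delta_j|/\hat\tau_j^2\lesssim\log m/\sqrt{np\kappa_0}$. We now treat three contributions, each multiplied by $\kappa_0^2/r'$.

First, the term in braces in \eqref{decomp} has variance at most
\[
Cx_j^2e^{2|x_j|}y_j\le m^{o(1)}b^4\delta_j^2\big(1+|\delta_j|/\sqrt{np}\big).
\]
By \eqref{xj}, these terms contribute a total variance of at most $m^{o(1)}\{\Lambda^{-1}+(np\Lambda)^{-1/2}\}$. This tends to zero by \eqref{large}.

Second, consider the $j$ with $|\Delta_j|>\epsilon\hat\tau_j^2$. For them, $\Var\,T(Z_j)\le Cy_j^2\lesssim b^4\delta_j^2/(np)$. Their total contribution to the variance is $\lesssim\log m/(np\Lambda)$, which also tends to zero.

Third, for the remaining $j$ we have $y_j\le b^2\{1+o(1)\}$. Hence $\Var\,T(Z_j)\le J(b)\{1+o(1)\}$. Their total contribution to the variance is at most
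\[
\{1+o(1)\}\,m\kappa_0^4J(b)/r^2\le\kappa_0^2J(b)+o(1).
\]
Since $m\le\Lambda^2$, their total fourth moment is
\[
\lesssim\frac{m\{1+\ell^8/(np)^2\}}{\Lambda^4}\le\frac1{\Lambda^2}+\frac{\ell^8}{(np\Lambda)^2},
\]
and so tends to zero.

Let $W_k$ be the sum of this third contribution and $\sum_i\{\phi_k(x_{ki})-\E_k\phi_k\}/(\nu_k\sqrt n)$. The latter sum is independent of the former. By (S3) and \eqref{large}, it has variance at most $s_k^2+b^2+\epsilon$ and summands bounded by $n^{-c}$. Since $s_k^2+b^2+\kappa_0^2J(b)=z^2$, Lyapunov's theorem completes the proof.
\end{proof}

\subsection{The fits under the DRM}

We now show that the fits are accurate enough to pass the screen when the model holds. Write $\Psi\{t,\mu(\beta)\}=F_\beta(t)$ and $D_{jl}=\E_j\chi_{jl}$.

\begin{lemma}\label{lem:fit}
Assume Conditions (i) to (iv), $\kappa\ge\epsilon$ and \eqref{drm}. With probability tending to one, uniformly over $B^m$, the following hold.
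\begin{enumerate}[(a)]
\item All fits are admissible and match the first. The ratios $\hat\sigma_j/\sigma(\beta_j)$ and $\hat\tau_j/\tau(\beta_j)$ are $1+O(n^{-c})$ for all $j$.
\item For all fits and all $j,l$, both $|\Delta_j|$ and $|D_{jl}|$ are at most $m^{-c}h\sqrt{r/m}$.
\item (S1)--(S5) hold with the right sides divided by four.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The tilted distributions.}
Let $B'$ be a small compact neighbourhood of $B$, and $B''$ one of $B'$. Put $\rho_\beta=dF_\beta/dG_0$. If reference sample $i$ comes from $F_{\beta^*}$, let $\mathbb M_i$ be its empirical measure weighted by $1/\rho_{\beta^*}$. This measure is unbiased for $G_0$, and it has the same tilts as the empirical measure.

Let $\mathcal H$ consist of the functions $g(q)e^{\beta^\top q}\ind(x\le t)$, where $g$ is a monomial of degree at most two, $\beta\in B''$ and $t\le\infty$. This class has polynomial uniform covering numbers. For such a class and independent observations, the expected squared supremum of the centred sum is at most a constant times the sum of the second moments of the envelope \citep[Section 7]{pollard}. Condition (i) bounds these moments for the weighted envelope. Thus
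\[
\Omega_i=\|\mathbb M_i-G_0\|_{\mathcal H},\qquad \bar\Omega=\Big\|M^{-1}\sum_i\mathbb M_i-G_0\Big\|_{\mathcal H}
\]
satisfy $\E\Omega_i^2\le C/N$ and $\E\bar\Omega^2\le C/(MN)$.

Fix $\beta\in B'$ and $t$, and let $\psi=\ind(x\le t)-F_\beta(t)-\gamma^\top(t,\beta)\{q-\mu(\beta)\}$. Suppose that $\Omega_i$ is below a small constant. The logarithm of $\mathbb M_ie^{\beta^\top q}$ is then strongly convex near $\beta$. Hence the tilt with mean $\mu(\beta)$ exists, and its parameter satisfies $\|\hat\beta-\beta\|\le C\Omega_i$. Its distribution function at $t$ is
\[
F_\beta(t)+\frac{\mathbb M_i(\rho_{\hat\beta}\psi)}{\mathbb M_i\rho_{\hat\beta}}
=F_\beta(t)+(\mathbb M_i-G_0)(\rho_\beta\psi)+O(\Omega_i^2).
\]
Indeed, $\mathbb M_i\rho_{\hat\beta}=1+O(\Omega_i)$, and $(\mathbb M_i-G_0)\{(\rho_{\hat\beta}-\rho_\beta)\psi\}=O(\Omega_i^2)$ by the mean value theorem. Also $\int\psi\,dF_{\hat\beta}=O(\Omega_i^2)$, because $\psi$ is orthogonal to $(1,q)$ under $F_\beta$.

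For larger $\Omega_i$, the expansion on the right holds trivially, since a distribution function is bounded. Averaging over $i$, the supremum $e_1$ of $|\hat\Psi-\Psi|$ over $t$ and $\mu(B')$ is at most $C\bar\Omega+CM^{-1}\sum_i\Omega_i^2$. Let $e_2$ be the corresponding uniform error in $\gamma$ and $\Sigma$ for the first reference sample. It is at most $C\Omega_1$ when $\Omega_1$ is small.

By the inequalities of Markov and Bernstein, with probability tending to one every fit satisfies
\[
e_1\lesssim(MN)^{-1/2}+N^{-1},\qquad e_2\lesssim N^{-1/2},\qquad
\max_j\|\hat\mu_j-\mu(\beta_j)\|\le\log n/\sqrt n .
\]
We work on this event. In both cases $e_1,e_2\le pn^{-c}$. In case (A) this uses $np\sqrt m\ge n^\eta/2$.

\emph{Part (a).}
Since $\Psi$ is continuous in $t$, we have $|\Psi(t_j,\hat\mu_j)-p|\le e_1$. Lemma~\ref{lem:model}(b) gives $G_j(t_j)=p\{1+O(n^{-c})\}$ and $\hat\gamma_j=\gamma(\beta_j)+O(pn^{-c})$. With Condition (ii), this yields the claims about $\hat\sigma_j$ and $\hat\tau_j$. It also yields
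\[
\big\|a_j-\gamma^\top(\beta_j)\{\bar q-\mu(\beta_j)\}\big\|_\infty\le n^{-c}\sigma(\beta_j).
\]
Admissibility and matching follow, because $\sigma(\beta_j)\le Cp\log^2n$.

\emph{Part (b).}
We have $|\Psi(t_{jl},\hat\mu_j)-p-lh|\le e_1$. Expand $\Psi$ about $\hat\mu_j$. Apply Lemma~\ref{lem:model}(a) to the half-line ending at $t_j$ and to the interval between $t_j$ and $t_{jl}$. This gives
\[
|\Delta_j|\le e_1+\frac{e_2\log n}{\sqrt n}+\frac{Cp\ell^2}n,\qquad
|D_{jl}|\le3e_1+\frac{C\ell^2Kh}{\sqrt n}.
\]
Put $e_*=h\sqrt{r/m}$. Since $\kappa_0\le\kappa$, we have $e_*^2\gtrsim p/(n\sqrt m)$. Condition (iv) and $\kappa\ge\epsilon$ give $r/m\gtrsim n^{\eta-1}$. Condition (ii) gives $\kappa_0\lesssim1/p$, so $h\gtrsim p/\sqrt n$.

The terms $p\ell^2/n$ and $\ell^2Kh/\sqrt n$ are therefore at most $n^{-c}e_*$. In case (A), $e_1$ and $e_2$ are $\lesssim m^{-\eta/2}e_*$. In case (B), $(mn)^{-1/2}\lesssim m^{-1/4}e_*$ and $\log n/n\le n^{-c}e_*$. This proves (b).

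\emph{Part (c).}
The values of $h$ for different fits are comparable, so (b) gives (S1), (S4) and (S5). The functions $a_j^*=\gamma^\top(\beta_j)\{q-\mu(\beta_j)\}$ and $\psi_j^*=\ind(x\le\xi_j)-p-a_j^*$ are orthogonal in $L^2(G_j)$. Their norms are $\sigma(\beta_j)$ and $\tau(\beta_j)$. By the proof of (a), $a_j$ and $\psi_j$ approximate them in $L^2(G_j)$ with relative error $O(n^{-c})$. Using \eqref{kkt}, we get
\[
\E_j\psi_j^2=\hat\tau_j^2\{1+O(n^{-c})\},\qquad
\E_j\phi_j^2=\nu_j^2(s_j^2+b_j^2)\{1+O(n^{-c})\}.
\]
Since $|\Delta_j|\le h\le pn^{-c}$, this gives (S2) and (S3).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first show that the level in Step 4 tends to $\alpha$, and then compute the margin.

\begin{proof}
When $\kappa<\epsilon$, we have $np\to\infty$ and $u_n\sim z\sqrt{p(1-p)}$. The nonparametric limits then have the stated properties. Assume from now on that $\kappa\ge\epsilon$.

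\emph{Validity.}
Run Steps 1--3 with levels $\alpha'$ that converge to a number in $(0,\alpha)$, and fix arbitrary distributions. We show that all but $r$ populations have noncoverage probability at most $\alpha'+o(1)$, where $o(1)$ does not depend on the distributions. This implies that the level in Step 4 tends to $\alpha$.

Let $\mathcal A$ be the event that the first fit is admissible, the others match it, and (S1)--(S5) hold. It depends only on the training data. Given these data, the screen is independent of the main blocks. Outside $\mathcal A$, Lemma~\ref{lem:screen} shows that the nonparametric limits are used with probability $1-o(1)$. The conditional noncoverage probability is then at most $\alpha'+o(1)$ for every $k$.

Call a primed fit \emph{close} to an admissible fit if it matches that fit and
\[
\sum_j(\Delta_j'-\Delta_j)^2\le rh^2/\sqrt{\log m}.
\]
On $\mathcal A$, all fits are close to the first. Suppose there is no admissible fit to which a random fit is close with probability above $1-\epsilon$. The fits are i.i.d., so $P(\mathcal A)\le(1-\epsilon)^{I-1}\to0$, and we are done.

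Otherwise fix such a fit, and let $\delta_j^\circ$ be its standardized biases. They are nonrandom. Let $\mathcal A'$ be the part of $\mathcal A$ on which the first fit is close to this fixed fit. Then $P(\mathcal A\setminus\mathcal A')\le\epsilon$. On $\mathcal A'$ the two fits have comparable values of $h$. By matching and \eqref{xj},
\[
\sum_j(\delta_j-\delta_j^\circ)^2\lesssim\frac{\Lambda}{\sqrt{\log m}}+\frac{\Lambda\log m}{\log^2n}\lesssim\frac{\Lambda}{\sqrt{\log m}} .
\]
Put $d_0=\kappa_0^{-1/2}(\log m)^{-1/8}$. Call $j$ \emph{stable} if $|\delta_j-\delta_j^\circ|\le d_0$ and $\max_l|D_{jl}|\le h$. By the last display and (S5), the number of unstable indices on $\mathcal A'$ is $\lesssim r(\log m)^{-1/4}$. It is therefore at most $\epsilon^2r$.

We now define the exceptional set. It contains the $\lfloor(1-\epsilon)r\rfloor$ indices with the largest $\delta_j^\circ$. It also contains each $j$ with $P(\mathcal A',\ j\text{ unstable})>\epsilon$, and there are at most $\epsilon r$ of these. The set is nonrandom and has at most $r$ elements.

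Let $k$ lie outside this set. Up to an event of probability $2\epsilon$, it remains to consider training data in $\mathcal A'$ for which $k$ is stable. Since $r\ge\epsilon\sqrt m$, at least $\lfloor(1-\epsilon)r\rfloor-\epsilon^2r\ge r'$ other indices then satisfy $\delta_j\ge\delta_k-2d_0$. Put $d_k=\max\{\delta_k-2d_0,0\}$. The function $f$ is nonnegative, convex, and increasing on $[0,\infty)$. By Lemma~\ref{lem:exp} and $J(b)\le bH(b)$,
\[
\frac1{r'}\sum_{j\ne k}\E T_j(b)\ge(1-C\ell/n)f(bd_k)\ge J(b)+H(b)(d_k-b)-CH(b)d_k\ell/n .
\]
Moreover $r'd_k^2\le\sum_j\delta_j^2$, so \eqref{xj} gives $d_k\lesssim\sqrt{\log m/\kappa_0}$. By \eqref{scale}, the middle term of \eqref{expansion} is at least
\[
-\kappa_0^2H(b)(2d_0+Cd_k\ell/n)=-o(1).
\]
Since $z_{1-\alpha'}>0$, Lemma~\ref{lem:exp} gives $P\{V_k<G_k(t_k)\}\le\alpha'+o(1)$.

If the screen passes, $V_k\ge G_k(t_k)$ and $L_k=t_{kl}$, then stability gives
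\[
G_k(L_k)\le G_k(t_k)+(l+1)h\le V_k+(l+1)h<p .
\]
Hence $L_k<\xi_k$. Whether or not the screen passes, the conditional noncoverage probability is thus at most $\alpha'+o(1)$. This proves the claim.

\emph{The margin.}
Now let the DRM hold, and let $\alpha'\to\alpha$ be the level from Step 4. By Lemmas~\ref{lem:screen} and \ref{lem:fit}, the screen passes with probability tending to one. Lemma~\ref{lem:fit}(b) gives $\sum_j\delta_j^2\lesssim m^{-c}\Lambda$ and $|\delta_k|\lesssim m^{-c}\kappa_0^{-1/2}$. Since $f(x)\le x^2e^{|x|}$, \eqref{scale} and \eqref{xj} imply
\[
\frac{\kappa_0^2}{r'}\sum_{j\ne k}\E T_j(b)\to0,\qquad \kappa_0^2H(b)\delta_k\to0 .
\]
By \eqref{expansion} and the last identity in \eqref{kkt},
\begin{equation}\label{final}
\sqrt n\{V_k-G_k(t_k)\}=\hat u_k+\nu_k\{W_k-zz_\pi+o_p(1)\}.
\end{equation}

Both $\sigma(\beta_k)$ and $\hat u_k$ are at most $C\sqrt{p/(\epsilon\kappa_0)}$. Also,
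\[
G_k(t_k)-p=\E_ka_k+\Delta_k=O_p\{\sigma(\beta_k)/\sqrt{n'}+h\}.
\]
Hence $V_k-p=O_p(\epsilon^{-4}h)=o_p(Kh)$. With probability tending to one, the index $l$ in Step 3 therefore exists and is less than $K$. Then $V_k+(l+2)h\ge p$, and
\[
G_k(L_k)\ge G_k(t_k)+(l-1)h\ge p-\{V_k-G_k(t_k)\}-3h .
\]
Here $\sqrt n\,h=o(\hat u_k)$ by Lemma~\ref{lem:u} and Condition (ii).

Finally, $\hat u_k\le\{1+o(1)\}u_n(\beta_k)$. If $\kappa_0=\kappa$, this follows from Lemma~\ref{lem:fit}(a), because $u$ is increasing and homogeneous in $(\sigma,\tau)$. Otherwise $\kappa_0\ge p/(\epsilon\hat\sigma_k^2)$. Then $\hat u_k\le(z+C\sqrt\epsilon)\hat\sigma_k$, while $u_n(\beta_k)\ge z\sigma(\beta_k)$.

Since $z_\pi\ge0$, we have $\liminf P(W_k\le zz_\pi+\delta)\ge\pi$ for every $\delta>0$. All the bounds are uniform over $k$ and $B^m$. By \eqref{final}, the margin $u_n$ is attained.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

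The corollary follows from the behaviour of the maximum in \eqref{bound}.

\begin{proof}
(a) If $\kappa\to0$, the feasible set converges to the disc of radius $z$, so $\Gamma\to1$. Conversely, if $\Gamma\to1$, the maximizer is within $o(1)$ of $z(\sigma,\tau)/\sqrt{\sigma^2+\tau^2}$. Then $\kappa^2J(b)\to0$, while $b$ stays away from zero by Condition (ii). Hence $\kappa\to0$.

(b) The largest feasible $b$ satisfies $b^2\sim\sqrt2\,z/\kappa$. Also $\tau^2\sim p(1-p)$ and $\sigma=o(\tau\kappa^{-1/2})$. Hence $u_n^2\sim\sqrt2\,zp(1-p)/\kappa$.

(c) Sufficiency follows from $z\sigma\le u_n\le z\sigma+C\tau\kappa^{-1/2}$. For necessity, suppose that $\kappa\le CR$ along a subsequence. Take $b=\theta/\sqrt R$ for a small constant $\theta>0$. Then $s=z-C\theta^2$ is feasible, and $\tau b\ge c\theta\sigma$. Thus $u_n/\sigma\ge z+c\theta-C\theta^2$, which exceeds $z$ by a fixed amount.
\end{proof}

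\end{document}
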